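# What Makes Client Drift Useful: The Statistical Optimality of Local SGD

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A federated model is built for a population of clients, but training sees only a sample of them. The standard algorithm is **Local SGD**, or Federated Averaging [1]. In each of $R$ rounds, $M$ clients take $K$ stochastic gradient steps, and their models are averaged. Each client drifts toward its own optimum during these steps, so the algorithm does not minimize the average training loss.

Optimization theory treats this drift as an error, to be bounded [2, 3, 4] or corrected [5, 6]. In the worst case, even with identical clients, no method beats the better of accelerated mini-batch and single-machine SGD by more than logarithmic factors [7]. Patel's thesis [2] identifies small second-order heterogeneity $\tau$, meaning similar Hessians, as the condition under which local updates pay off. Its Section 4.3 also observes that local updates reweight the clients' curvatures. It asks when this new geometry is better than the original one, and leaves the non-quadratic case open.

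This paper answers that question when a client's optimum cannot be predicted from its covariate distribution. In that setting the geometry of Local SGD is optimal up to a constant, however different the Hessians are. Every method built on mini-batch gradients can be worse by a factor of order $K$.

### 1.1 Contributions of this Paper

Let $A_c$ be the Hessian of a random client. Let $\zeta^2$ bound the variance of its optimum in each direction, and let $\sigma^2$ bound the variance of its label noise. Our results are stated in terms of the matrix
$$
\mathcal I:=\mathbb E_c\big[KA_c(\sigma^2I+K\zeta^2A_c)^{-1}\big]. \tag{1}
$$

- **Vanilla Local SGD is optimal for every population of covariates.** For least squares, no estimator has asymptotic min-max error below $\mathcal I^{-1}/(MR)$, even with all the raw data (Theorem 1). One-pass Local SGD comes within a factor $2+10/M$ of this in all directions at once (Theorem 4). Its step-size is $\zeta^2/\sigma^2$, assumed to be stable, and does not shrink with $K$ or $R$.

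- **Local updates can save a factor of $K$ in rounds.** On a population with a perfectly conditioned objective, Local SGD has excess risk $O(1/(MR))$. Any algorithm that receives one mini-batch gradient per client has excess risk $\Omega(K/(MR))$, whatever its query points, aggregation rule and server optimizer (Theorem 2).

- **Optimality extends beyond quadratics.** The same rate holds up to a constant for symmetric convex losses when each client's own Hessian varies by a bounded factor (Theorem 5). No third-order smoothness is needed.

- **The gain requires large second-order heterogeneity.** The asymptotic advantage over mini-batch SGD is at most $\min\{K+1,\,2+\tau^2/\mu^2\}$, where $\mu$ is the strong convexity of the population objective (Proposition 1). Small $\tau$ only shortens the burn-in.

These results concern the error caused by sampling clients. They are therefore consistent with the optimization lower bounds in [2, 7], where the machines are fixed.

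### 1.2 An Outline of the Results

Section 2 gives the model, and Section 3 gives the lower bounds. Section 4 analyzes the fixed point studied in [2], and Section 5 analyzes the stochastic algorithm in finite time. Longer proofs are in the appendices.

### 1.3 Relevant References

Our model is the random-coefficient regression of Swamy [8], whose efficient estimator is generalized least squares. Konobeev et al. [9] give distribution-dependent bounds for it in meta-learning, and Cheng et al. [10] use it to compare personalization methods. Grant et al. [11] and Louizos et al. [12] interpret local training as approximate inference in such a hierarchical model.

Two results on Local SGD itself are closest to ours. Su et al. [13] show that it can attain min-max estimation rates without reaching a stationary point of the training loss. Wang et al. [14] observe that client drifts nearly cancel on real data, and prove fast convergence when they do. Both works explain why drift can be harmless. We show that it can improve the leading error term by the largest possible factor. Other benefits of local updates appear in [15, 16], and the quadratic fixed point is studied in [2, 4, 17].

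## 2 Formal Setting and Some Preliminary Observations

We write $\|v\|_G^2=v^\top Gv$ and use $\preceq$ for the positive semidefinite order.

### 2.1 Restrictions on Data Heterogeneity

A client has a type $c\sim\Pi$ and an offset $u\in\mathbb R^d$. Its samples are
$$
a_k\sim\mathcal D_c,\qquad y_k=\langle a_k,x^\star+u\rangle+\xi_k,\qquad k\in[K].
$$
Given $c$, the pairs $(a_k,\xi_k)$ are i.i.d. and independent of $u$. Until Section 5.2 the loss is $f(x;a,y)=\frac12(\langle a,x\rangle-y)^2$. The point $x^\star$ minimizes the population objective $F=\mathbb Ef$, and $\|x^\star\|\le B$.

**Assumption 1 (Bounded Covariates).** We have $\|a\|^2\le H$ almost surely. The Hessians $A_c:=\mathbb E[aa^\top\mid c]$ have mean $\bar A\succ0$.

**Assumption 2 (Concept Shift and Noise).** For some $\sigma,\zeta>0$ and $0\le\rho\le\zeta$,
$$
\mathbb E[uu^\top\mid c]\preceq\zeta^2I,\qquad\|\mathbb E[u\mid c]\|\le\rho,\qquad\mathbb E[\xi\mid a,c]=0,\qquad\mathbb E[\xi^2\mid a,c]\le\sigma^2.
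$$

The Hessians may be singular, need not commute, and need not be close to each other. The parameter $\rho$ measures how much of the offset is predictable from the type. Our main case is $\rho=0$, while $\rho=\zeta$ is no restriction at all.

The *Gaussian instance* has $u\sim\mathcal N(0,\zeta^2I)$ and $\xi\sim\mathcal N(0,\sigma^2)$, independent of everything else. We measure an estimator by
$$
\operatorname{Err}(\hat x):=\mathbb E\big[(\hat x-x^\star)(\hat x-x^\star)^\top\big].
$$
Its excess risk is $\mathbb EF(\hat x)-F(x^\star)=\frac12\operatorname{tr}(\bar A\operatorname{Err}(\hat x))$.

### 2.2 Local SGD Algorithm and Notation

Each round draws $M$ fresh independent clients. Starting from $x_0=0$,
$$
x^m_{r,0}=x_{r-1},\qquad x^m_{r,k}=x^m_{r,k-1}-\eta\nabla f(x^m_{r,k-1};a^m_{r,k},y^m_{r,k}),\qquad x_r=x_{r-1}+\frac\beta M\sum_{m}(x^m_{r,K}-x_{r-1}).
$$
Vanilla Local SGD has $\beta=1$. The output is $\hat x=\frac1T\sum_{r=R_0+1}^Rx_r$, where $R_0$ is a burn-in and $T=R-R_0$. Define
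$$
C_c:=I-(I-\eta A_c)^K,\qquad C:=\mathbb EC_c,\qquad\lambda:=\zeta^2\lambda_{\min}(\mathcal I)\in(0,1).
$$
For $s\in[0,1]$ we have $(1-s)^K\le1/(1+Ks)$. So the step-size $\eta=\zeta^2/\sigma^2\le1/H$ gives
$$
\lambda I\preceq\zeta^2\mathcal I\preceq C\preceq I. \tag{2}
$$

### 2.3 Is Minimizing the Training Loss Enough?

Let $S=\sum_ka_ka_k^\top$, and pool the data of $N$ clients from the Gaussian instance. By the central limit theorem, the exact minimizer of the pooled loss has asymptotic covariance $\Sigma_{\rm pool}/N$, where
$$
\Sigma_{\rm pool}=(K\bar A)^{-1}\,\mathbb E[\zeta^2S^2+\sigma^2S]\,(K\bar A)^{-1}.
$$
Averaged mini-batch SGD with slowly decreasing step-sizes has the same limit [18].

**Proposition 1.** Let $\zeta^2H\le\sigma^2$, $\bar A\succeq\mu I$ and $\mathbb E(A_c-\bar A)^2\preceq\tau^2I$. Then
$$
\mathcal I^{-1}\preceq\Sigma_{\rm pool}\preceq\min\Big\{K+1,\ 2+\frac{\tau^2}{\mu^2}\Big\}\,\mathcal I^{-1},\qquad\frac1\lambda\le1+\frac{\sigma^2}{K\zeta^2\mu}+\frac{\tau^2}{\mu^2}.
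$$

*Proof.* Put $\Sigma_0=\zeta^2I+\frac{\sigma^2}K\bar A^{-1}$ and $E=\zeta^2\bar A^{-1}\mathbb E[(A_c-\bar A)^2]\bar A^{-1}$. Note that $E\preceq(\tau/\mu)^2\zeta^2I$.

The function inside (1) is operator concave, so $\Sigma_0\preceq\mathcal I^{-1}$. With $G_c=\sigma^2I/K+\zeta^2A_c$, the matrix
$$
\begin{pmatrix}A_cG_c^{-1}&A_c\\A_c&A_cG_c\end{pmatrix}
$$
is positive semidefinite. Taking its expectation and then a Schur complement gives $\mathcal I^{-1}\preceq\Sigma_0+E$. This bounds $1/\lambda$.

Next, $K^2A_c^2\preceq\mathbb E[S^2\mid c]\preceq K^2A_c^2+KHA_c$, so $\Sigma_0+E\preceq\Sigma_{\rm pool}\preceq2\Sigma_0+E$. Finally, $S^2\preceq KHS$ gives $\Sigma_{\rm pool}\preceq(K+1)\Sigma_0$. ∎

## 3 Statistical Lower Bounds and Baselines

The two theorems of this section rest on one principle. A client's message is informative about $x^\star$ only to the extent that it predicts the client's own offset.

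**Outline and Relevant References.** Lemma 1 is a sequential form of the van Trees inequality [19]. It expresses the information in a message through a conditional score, as in [20]. Theorem 1 is a standard consequence (cf. [8, 9]). Theorem 2 is new.

### 3.1 A Bound for All Algorithms

Let $x^\star$ have the prior $p$ whose coordinates are independent, with density $b^{-1}\cos^2(\pi s/2b)$ on $[-b,b]$ for $b=B/\sqrt d$. Its Fisher information is $(\pi^2d/B^2)I$.

Order the clients as $i=1,\dots,N$. Client $i$ sends a message $Y_i$, which is a function of its type, its data, a shared seed and the earlier messages. The output is a function of the seed and all messages. Let $\mathcal G_i$ be generated by $x^\star$, the seed and $Y_1,\dots,Y_i$, and put $m_i=\mathbb E[u_i\mid\mathcal G_i]$.

**Lemma 1.** For independent clients with Gaussian offsets, and on average over the prior,
$$
\operatorname{Err}(\hat x)\succeq\mathcal J^{-1},\qquad\mathcal J:=\frac{\pi^2d}{B^2}I+\frac1{\zeta^4}\sum_{i=1}^N\mathbb E[m_im_i^\top].
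$$

*Proof.* The output depends on $x^\star$ only through the points $w_i=x^\star+u_i$. Let $q$ be the joint density of $(x^\star,w_1,\dots,w_N)$, and let
$$
s=\nabla_{x^\star}\log q=\nabla\log p(x^\star)+\zeta^{-2}\sum_iu_i.
$$
Fix $v$. We may assume that $\langle v,\hat x-x^\star\rangle$ is square integrable. Integration by parts in $x^\star$, with the $w_i$ fixed, gives $\mathbb E[\langle v,\hat x-x^\star\rangle s]=v$.

In this identity we may replace $s$ by $\bar s=\mathbb E[s\mid\mathcal G_N]$. Given $\mathcal G_i$, the later messages are independent of $u_i$, so $\bar s=\nabla\log p(x^\star)+\zeta^{-2}\sum_im_i$. The $m_i$ are martingale differences, so $\mathbb E\bar s\bar s^\top=\mathcal J$. Take the inner product of the identity with $\mathcal J^{-1}v$ and apply Cauchy–Schwarz. ∎

**Theorem 1 (Algorithm Independent Lower Bound).** Fix any population $\Pi$ satisfying Assumption 1 and any $G\succeq0$. Let $\hat x$ be any estimator that knows $\Pi$ and sees the types and raw data of all $MR$ clients. Then, on a Gaussian instance with $\|x^\star\|\le B$,
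$$
\mathbb E\|\hat x-x^\star\|_G^2\ge\operatorname{tr}\Big[G\Big(MR\,\mathcal I+\frac{\pi^2d}{B^2}I\Big)^{-1}\Big].
$$

*Proof.* Let $Y_i$ consist of the client's type and data. Gaussian conditioning gives
$$
\mathbb E[m_im_i^\top\mid a_1,\dots,a_K]=\zeta^4S(\sigma^2I+\zeta^2S)^{-1}.
$$
This is operator concave in $S$, and $\mathbb E[S\mid c]=KA_c$. Hence $\mathbb Em_im_i^\top\preceq\zeta^4\mathcal I$, and Lemma 1 applies. ∎

### 3.2 The Limits of Mini-batch Gradients

One might hope to repair mini-batch SGD by clipping or reweighting the clients' gradients. The following class includes all such attempts.

**Definition 1 (One-gradient Algorithms).** For each client, the algorithm picks a query point $x$ using its seed and all earlier messages. It receives $g=\sum_{k\in[K]}\nabla f(x;a_k,y_k)$. Its output is any function of the seed and the messages.

Like Local SGD, these algorithms compute $K$ sample gradients and send one vector per client.

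**Theorem 2 (Mini-batch Lower Bound).** For every $K\ge5$ there is a population with $d=K$, $H=\zeta=\sigma=1$, $\bar A=I/d$ and $\mathcal I\succeq I/5$ that has the following property. For all $M,R\ge1$, every one-gradient algorithm satisfies
$$
\mathbb EF(\hat x)-F(x^\star)\ge c_0\,\frac K{MR}
$$
on a Gaussian instance with $\|x^\star\|\le K$. Here $c_0>0$ is a numerical constant.

In the hard population, each client has three dominant features $w_1,w_2,w_3$, drawn independently and uniformly from the unit sphere. A covariate equals each $w_j$ with probability $1/4$. Otherwise it is a fresh uniform unit vector. Thus
$$
A_c=\frac14\sum_{j\le3}w_jw_j^\top+\frac1{4d}I.
$$
The fresh samples carry almost all the information, but in the summed gradient the dominant features mask them. Local steps fit the dominant features quickly and then keep learning from the rest. The proof is in Appendix A.

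**Remark 1 (Better Optimization Does Not Help).** Here $\mathbb EA_c^2\succeq\frac3{16d}I$, so $\Sigma_{\rm pool}\succeq\frac{3K}{16}I$. Exactly minimizing the pooled training loss therefore loses the same factor.

The next result, also proved in Appendix A, shows that every algorithm must pay for a predictable shift.

**Proposition 2.** For every $K\ge2$ there is a population with $d=H=\zeta=\sigma=1$ and $\mathcal I\in[\frac12,1]$ such that, for $B=1$ and any $\rho\le1$, every estimator has worst-case error
$$
\operatorname{Err}(\hat x)\ge\frac1{128}\min\Big\{\rho^2,\frac K{MR}\Big\}.
$$

## 4 On the Fixed Point of Local SGD

We first take the question of [2] in its original form, with $M$ fixed machines and exact local gradients.

**Outline and Relevant References.** This section is a warm-up. It combines the comparison between early stopping and ridge regression [21] with the matrix Kantorovich argument [22].

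Machine $m$ holds a fixed design $X_m$ of any size and labels $y_m=X_m(x^\star+u_m)+\xi_m$. All $u_m$ and $\xi_m$ are independent and centered, with covariances at most $\zeta^2I$ and $\sigma^2I$. In each round the machine takes $K$ gradient steps on $\frac12\|X_mx-y_m\|^2$.

Put $S_m=X_m^\top X_m$ and $C_m=I-(I-\eta S_m)^K$. Assume that $\eta S_m\preceq I$ and $\sum_mS_m\succ0$. The vanilla iterates then converge to
$$
x_\infty=x^\star+\Big(\sum_mC_m\Big)^{-1}\sum_mC_m\big(u_m+S_m^+X_m^\top\xi_m\big).
$$

**Theorem 3 (Efficiency of the Fixed Point).** Let $\mathcal I_M=\sum_mS_m(\sigma^2I+\zeta^2S_m)^{-1}$. If $\eta K=\zeta^2/\sigma^2$, then
$$
\operatorname{Err}(x_\infty)\preceq\tfrac98\,\mathcal I_M^{-1}.
$$
On the Gaussian instance, every estimator has prior-averaged error at least $(\mathcal I_M+\pi^2dB^{-2}I)^{-1}$.

*Proof.* The lower bound follows from Lemma 1, as in Theorem 1.

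Let $G_m=\eta KS_m(I+\eta KS_m)^{-1}$. For $s\in[0,K]$,
$$
\frac s{1+s}\le1-\Big(1-\frac sK\Big)^K\le\min\{1,s\}\le\frac{2s}{1+s}.
$$
So the commuting matrices $G_m$ and $C_m$ satisfy $(C_m-G_m)(2G_m-C_m)\succeq0$. The covariance of $C_m(u_m+S_m^+X_m^\top\xi_m)$ is therefore at most
$$
\zeta^2C_m^2G_m^+\preceq\zeta^2(3C_m-2G_m).
$$
Put $U=(\sum_mC_m)^{-1}$ and $G=\sum_mG_m=\zeta^2\mathcal I_M$. Then
$$
\zeta^{-2}\operatorname{Err}(x_\infty)\preceq3U-2UGU=\tfrac98G^{-1}-2\big(U-\tfrac34G^{-1}\big)G\big(U-\tfrac34G^{-1}\big)\preceq\tfrac98G^{-1}.\qquad∎
$$

## 5 Local SGD Analyses using Fluctuation and Dissipation

We return to the one-pass algorithm of Section 2.2. Its local steps are random and do not commute, so the spectral argument above is unavailable. We show instead that the noise a client injects in any direction is bounded by the contraction it supplies in that direction.

**Outline and Relevant References.** Section 5.1 treats least squares and Section 5.2 treats non-quadratic losses. The step-size is motivated by the view of constant-step SGD as a chain with a temperature [23]. Bounding the iterates' covariance by a multiple of the identity before averaging follows Jain et al. [24].

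**Lemma 2 (Fluctuation–Dissipation Inequality).** Let $0\preceq\eta H_k\preceq I$ and $D_kD_k^\top\preceq H_k$ for $k\in[K]$. Put $P_K=I$, $P_{k-1}=P_k(I-\eta H_k)$ and $W=I-P_0$. If $\eta=\zeta^2/\sigma^2$, then
$$
\zeta^2WW^\top+\sigma^2\eta^2\sum_{k=1}^KP_kD_kD_k^\top P_k^\top\preceq\zeta^2(W+W^\top).
$$

*Proof.* We have
$$
P_kP_k^\top-P_{k-1}P_{k-1}^\top=P_k(2\eta H_k-\eta^2H_k^2)P_k^\top\succeq\eta P_kD_kD_k^\top P_k^\top.
$$
The left sides sum to $I-P_0P_0^\top=W+W^\top-WW^\top$. Multiply by $\zeta^2=\eta\sigma^2$. ∎

### 5.1 Least Squares

**Theorem 4 (Vanilla Local SGD).** Suppose Assumptions 1 and 2 hold, $M\ge2$, $\beta=1$ and $\eta=\zeta^2/\sigma^2\le1/H$. If
$$
T\ge R_0\ge\frac4\lambda\ln\Big(M\Big(\frac B\zeta+\frac1{\sqrt\lambda}\Big)\Big),
$$
then
$$
\operatorname{Err}(\hat x)\preceq\left(\sqrt{\frac{2+10/M}{MT}}+\frac{4\rho}\zeta\right)^2\mathcal I^{-1}.
$$

The proof is in Appendix B.1. Combining the theorem with Theorems 1 and 2 gives our two main conclusions.

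**Corollary 1 (Optimality for Every Population).** Suppose in addition that $\rho=0$ and $MR\lambda\ge\pi^2d\zeta^2/B^2$. For each fixed $\Pi$, the min-max excess risk over all estimators lies between
$$
\frac{\operatorname{tr}(\bar A\mathcal I^{-1})}{4MR}\qquad\text{and}\qquad\frac{7\operatorname{tr}(\bar A\mathcal I^{-1})}{MR},
$$
and vanilla Local SGD attains the upper bound. As $R\to\infty$ with $R_0$ fixed, its worst-case risk is within a factor $2+10/M+o(1)$ of the min-max risk.

**Corollary 2 (A Factor of $K$).** Consider the Gaussian instances of Theorem 2, with $M\ge2$ and $R\ge2\lceil20\ln(M(K+3))\rceil$. Vanilla Local SGD has excess risk at most $35/(MR)$. Every one-gradient algorithm needs $\Omega(KR)$ rounds to guarantee the same risk.

**Remark 2 (Both Baselines).** On these instances, Theorem 1 gives risk $\Omega(1/R)$ for any method that uses one client per round. Local SGD thus beats that baseline by order $M$ and mini-batching by order $K$. By Proposition 1, no larger asymptotic gain over mini-batching is possible.

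**Remark 3 (Robustness).** Overestimating $\zeta^2$ or $\sigma^2$ by a factor $\gamma$ increases $\mathcal I^{-1}$ by at most $\gamma$, so the step-size need not be tuned exactly. In particular, if $\zeta^2H>\sigma^2$, the theorem applies with $\sigma^2$ replaced by $\zeta^2H$. The rate remains optimal while $\rho\lesssim\zeta/\sqrt{MR}$. By Proposition 2, the term in $\rho$ cannot in general be improved until it reaches the error of mini-batch SGD.

### 5.2 Extension to Non-quadratics

**Assumption 3 (Symmetric Convex Losses).** The loss of a sample is $\phi(x-x^\star-u,\xi;a)$, where $\xi$ may be a vector, and the following hold.

1. The function $(e,\xi)\mapsto\phi(e,\xi;a)$ is $C^2$, convex and even, with $\nabla^2_{ee}\phi\preceq HI$ and $\nabla^2_{\xi\xi}\phi\preceq I$.
2. Given $c$, the offset, the $a_k$ and the $\xi_k$ are independent. The laws of $u$ and $\xi$ are symmetric, with Poincaré constants at most $\zeta^2$ and $\sigma^2$.
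3. There are $\alpha\in(0,1]$ and matrices $0\preceq A_c\preceq HI$ with $\mathbb EA_c\succ0$ such that, for all $e$,
$$
\alpha A_c\preceq\mathbb E[\nabla^2_{ee}\phi(e,\xi;a)\mid c]\preceq A_c.
$$

A law has Poincaré constant at most $s^2$ if $\operatorname{Var}g\le s^2\mathbb E\|\nabla g\|^2$ for all Lipschitz $C^1$ functions $g$. The law $\mathcal N(0,s^2I)$ is an example. By symmetry and convexity, $x^\star$ still minimizes $F$. Item 3 compares each client only with itself, so $\tau$ remains unrestricted.

**Theorem 5 (Non-quadratic Losses).** Suppose Assumption 3 holds, $M\ge1$, $\beta=1/2$ and $\eta=\zeta^2/\sigma^2\le1/H$. If $R>R_0\ge\frac{16}{\alpha\lambda}\ln(1+MRB^2/\zeta^2)$, then
$$
\operatorname{Err}(\hat x)\preceq\frac{81}{\alpha MT}\,\mathcal I^{-1}.
$$

An example is regression with loss $\ell(\langle a,x\rangle-y)$, for any even $C^2$ function $\ell$ with $\alpha\le\ell''\le1$. The Gaussian instance satisfies Assumption 3 for this loss. Theorem 1 then shows that the bound is optimal up to $O(1/\alpha)$, for every population and large $R$.

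The proof, in Appendix B.2, never linearizes around $x^\star$. Lemma 2 bounds the variance of the output by its response to a constant perturbation of the iterates. This response can be computed forward in time, where each round's fresh samples supply contraction.

## 6 Conclusion

When concept shift cannot be predicted from the covariates, the most informative message a client can send is an estimate of its own offset. Local SGD sends such an estimate. This makes it statistically optimal up to a constant for every population of Hessians, and large second-order heterogeneity is what allows it to beat mini-batching.

**Outlook and Open Problems.** Several cases remain unresolved.

- Theorem 5 needs symmetry, so it does not cover logistic regression.
- The one-pass results lose a factor of up to $\zeta^2H/\sigma^2$ when that ratio exceeds one. Theorem 3 has no such loss.
- Theorem 2 does not cover clients that send several gradients.
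- We do not claim that the burn-in is optimal.

## Appendix A: Additional Details for Section 3

### A.1 Proof of Theorem 2

The formula for $A_c$ gives $\bar A=I/d$ and $KA_c\succeq I/4$, so $\mathcal I\succeq I/5$. At a query $x$, the message is
$$
g=\sum_{k=1}^Ka_k\big(\langle a_k,e\rangle-\xi_k\big),\qquad e=x-x^\star-u.
$$
We first show that $g$ is nearly orthogonal to $e$.

**Lemma 3.** For every fixed $e\ne0$, with $\hat e=e/\|e\|$, we have $\mathbb E[\langle g,\hat e\rangle^2/\|g\|^2]\le c_1/d$, where $c_1=3150$.

*Proof.* Let $n_1,n_2,n_3$ count the occurrences of $w_1,w_2,w_3$. Call the fresh covariates $w_4,w_5,\dots$, each with $n_j=1$. Given the counts, all the $w_j$ are independent and uniform.

Write $w_j=t_j\hat e+\sqrt{1-t_j^2}\,\omega_j$. Here $\omega_j$ is uniform on the unit sphere of $e^\perp$ and independent of $t_j$. We have $\mathbb Et_j^2=1/d$ and $\mathbb Et_j^4\le3/d^2$, and the density of $t_j$ is at most $\sqrt d/2$. In this notation,
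$$
g=\sum_jr_jw_j,\qquad r_j=n_j\|e\|t_j-\Xi_j,\qquad\Xi_j\sim\mathcal N(0,n_j).
$$
Put $r_*=\max_{j\le3}|r_j|$ and $Y=\sum_{j\ge4}r_jt_j$. The inner product $\langle g,\hat e\rangle$ does not depend on the $\omega_j$, and
$$
\langle g,\hat e\rangle^2\le2r_*^2(|t_1|+|t_2|+|t_3|)^2+2Y^2.
$$
Let $E_1$ be the event that $n_j\ge d/8$ for all $j\le3$. Let $E_2$ be the event that $t_j^2\le1/2$ for all $j\le3$. By the inequalities of Chebyshev and Markov, $E_1\cap E_2$ fails with probability at most $42/d$.

The function $\|z\|^{-2}$ is superharmonic in dimension $d-1\ge4$. For $y\in e^\perp$ and any fixed unit vector $\omega_0\in e^\perp$, the norm $\|y+b\omega_j\|$ has the same law as $\big\|b\omega_0+\|y\|\omega_j\big\|$. Hence $\mathbb E\|y+b\omega_j\|^{-2}\le b^{-2}$.

Apply this to the component of $g$ in $e^\perp$, using the index $j$ that attains $r_*$. On $E_2$, the average of $\|g\|^{-2}$ over $\omega_j$ is at most $2/r_*^2$. Therefore
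$$
\mathbb E\frac{\langle g,\hat e\rangle^2}{\|g\|^2}\le\frac{42}d+\frac{36}d+4\,\mathbb E\big[\mathbf 1_{E_1}Y^2r_*^{-2}\big].
$$

Fix counts in $E_1$ and let $L=\max\{1,\|e\|\}$. Then $Y$ and $r_*$ are independent. There are at most $d$ fresh samples, so $\mathbb EY^2\le3\|e\|^2+1\le4L^2$.

The density of an independent sum is bounded by the supremum of either summand's density. So $r_1,r_2,r_3$ are independent with densities at most $D=4/(L\sqrt d)$. Thus $\mathbb P(r_*\le s)\le(2Ds)^3$, and
$$
\mathbb Er_*^{-2}\le\int_0^\infty\min\{1,8D^3z^{-3/2}\}\,dz=12D^2.
$$
The last term in the bound above is therefore at most $3072/d$. ∎

We now bound $\mathbb E\|m_i\|^2$. Condition on $\mathcal G_{i-1}$, which fixes $\delta=x-x^\star$. Choose a unit vector $b$ with $\delta\in\mathbb Rb$.

The law of $(u,g)$ is invariant under orthogonal maps that fix $b$. Averaging over these maps gives an equivariant version of $m(g)=\mathbb E[u\mid g]$. This version is fixed by every orthogonal map that fixes both $b$ and $g$, so it lies in $\operatorname{span}(b,g)$. It therefore equals the conditional mean of the projection of $u$ onto that span.

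Let $u'$ and $g'$ be the components of $u$ and $g$ orthogonal to $b$, and let $n=u'/\|u'\|$. By Jensen's inequality,
$$
\mathbb E\|m\|^2\le\mathbb E\langle u,b\rangle^2+\mathbb E\Big[\|u'\|^2\frac{\langle n,g\rangle^2}{\|g'\|^2}\Big]\le1+\mathbb E\Big[\|u'\|^2\,\frac{\langle n,g\rangle^2+\langle b,g\rangle^2}{\|g\|^2}\Big].
$$
The second step adds $\langle b,g\rangle^2$ to the numerator and denominator of a fraction that is at most one.

The last fraction is the squared projection of $g/\|g\|$ onto the plane $\operatorname{span}(b,u)$. This plane contains $e=\delta-u$, which is almost surely nonzero. Given $u$, the direction $\hat e$ contributes at most $c_1/d$ in expectation, by Lemma 3. The orthogonal direction contributes at most $1/(d-1)$, because the law of $g$ is invariant under maps that fix $e$.

Since $\mathbb E\|u'\|^2=d-1$, we obtain $\mathbb E\|m_i\|^2\le c_1+2$ at every query point. With $B=K=d$, this gives $\operatorname{tr}\mathcal J\le\pi^2+(c_1+2)MR$. By Lemma 1, the prior-averaged excess risk is at least
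$$
\frac{\operatorname{tr}\mathcal J^{-1}}{2d}\ge\frac d{2\operatorname{tr}\mathcal J}\ge\frac K{2(\pi^2+c_1+2)MR}.\qquad∎
$$

### A.2 Proof of Proposition 2

With probability $1/K$ a client has $a\equiv1$, and otherwise it has $a\equiv(K-1)^{-1/2}$. Each type contributes $1/K$ to $\bar A$, and $\mathcal I\in[\frac12,1]$. Let the label noise be standard Gaussian, and put $\delta=\min\{\rho/2,\sqrt{K/(32MR)}\}$.

Under two hypotheses, the optimum of a client of the first type is $\mathcal N(\pm2\delta,\frac12)$. That of the second type is $\mathcal N(0,\frac12)$ under both. Then $x^\star=\pm\delta$ and $|\mathbb E[u\mid c]|=\delta$, so Assumption 2 holds.

Even if all optima are revealed, the Kullback–Leibler divergence between the hypotheses is $16MR\delta^2/K\le\frac12$. By Pinsker's inequality, any estimator misses the sign of $x^\star$ with probability at least $\frac14$ under one of them. Its error is then at least $\delta^2/4$. ∎

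## Appendix B: Additional Details for Section 5

### B.1 Proof of Theorem 4

Use the notation of Lemma 2 with $H_k=a_ka_k^\top$ and $D_k=a_k$. A client started at $x$ returns
$$
x-W(x-x^\star-u)+\eta\sum_kP_ka_k\xi_k. \tag{3}
$$
Independence of the samples gives $\mathbb E[W\mid c]=C_c$. Lemma 2 gives $\mathbb EWW^\top\preceq2C$.

**Lemma 4 (Averaging).** Let $e_0$ be deterministic and
$$
e_r=e_{r-1}+\frac1M\sum_m(n_r^m-W_r^me_{r-1}).
$$
Here $(W^m_r,n^m_r)$ are i.i.d. copies of a pair $(W,n)$, with $W$ as above, $\mathbb En=0$ and $\mathbb Enn^\top\preceq2z^2C$. Suppose that $\mathbb E[n\mid W]=0$ or $e_0=0$. If $\exp(-\lambda R_0/2)\|e_0\|^2\le z^2/M^2$, then $\bar e=\frac1T\sum_{r=R_0+1}^Re_r$ satisfies
$$
\mathbb E\bar e\bar e^\top\preceq\frac{(2+10/M)z^2}{MT}\,C^{-1}.
$$

*Proof.* Put $Q=I-C$ and write $e_r=Qe_{r-1}+\varepsilon_r$. The $\varepsilon_r$ are martingale differences.

The cross term $\mathbb E[(C-W)e_{r-1}n^\top]$ vanishes under either hypothesis. In the second case this holds because $e_{r-1}$ is centered and independent of $(W,n)$. So, whenever $\mathbb Ee_{r-1}e_{r-1}^\top\preceq sI$,
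$$
\mathbb E\varepsilon_r\varepsilon_r^\top\preceq\frac1M\big(s(2C-C^2)+2z^2C\big). \tag{4}
$$
Put $s_*=2z^2/(M-1)$. Since $2C-C^2\succeq C$,
$$
\mathbb Ee_re_r^\top\preceq sQ^2+\mathbb E\varepsilon_r\varepsilon_r^\top\preceq sI-\Big(1-\frac1M\Big)(s-s_*)C.
$$
By induction and (2), $\mathbb Ee_re_r^\top\preceq\big(s_*+(1-\lambda/2)^r\|e_0\|^2\big)I$.

Let $\nu=(2+10/M)z^2/M$. For $r\ge R_0$ we may take $s=s_*+z^2/M^2$, which is at most both $\nu$ and $5z^2/M$. Hence $\mathbb Ee_{R_0}e_{R_0}^\top\preceq\nu I$, and (4) gives $\mathbb E\varepsilon_r\varepsilon_r^\top\preceq\nu C$ for $r>R_0$. Now
$$
T\bar e=\sum_{j=1}^TQ^je_{R_0}+\sum_{j=1}^TC^{-1}(I-Q^j)\,\varepsilon_{R+1-j}.
$$
The cross moments of $e_{R_0}$ and the $\varepsilon_r$ vanish, and all coefficients commute with $C$. Using $\sum_jQ^j\preceq C^{-1}$,
$$
T^2\,\mathbb E\bar e\bar e^\top\preceq\nu\Big(\sum_jQ^j\Big)^2+\nu C^{-1}\sum_j(I-Q^j)^2\preceq\nu C^{-1}\sum_j\big(Q^j+I-Q^j\big)=\nu TC^{-1}.\qquad∎
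$$

To prove the theorem, let $b_c=\mathbb E[u\mid c]$ and $h=C^{-1}\mathbb E[C_cb_c]$. The vector $h$ is the population version of the fixed-point discrepancy in [2]. Since $C_c^2\preceq C_c$, every $v$ satisfies
$$
|\langle v,h\rangle|\le\rho\,\big(\mathbb E\|C_cC^{-1}v\|^2\big)^{1/2}\le\rho\|v\|_{C^{-1}}.
$$
In particular, $\|h\|\le\rho/\sqrt\lambda$. By (3), $x_r-x^\star-h$ is the sum of two sequences of the form in Lemma 4.

1. The first has $e_0=-x^\star-h$ and $n=W(u-b_c)+\eta\sum_kP_ka_k\xi_k$. Given the type and covariates, $n$ is centered. By Lemma 2, its conditional covariance is at most $\zeta^2(W+W^\top)$. So we take $z=\zeta$. The burn-in condition holds because $\|e_0\|\le B+\zeta/\sqrt\lambda$.

2. The second has $e_0=0$ and $n=W(b_c-h)$, which is centered by the choice of $h$. We take $z=2\rho/\sqrt\lambda$. Since $\lambda T\ge4\ln2$, the second moment of its average is at most $\frac{14\rho^2}{\lambda T}C^{-1}\preceq9\rho^2C^{-1}$.

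Minkowski's inequality now gives
$$
\big(\mathbb E\langle v,\hat x-x^\star\rangle^2\big)^{1/2}\le\Big(\zeta\sqrt{\tfrac{2+10/M}{MT}}+4\rho\Big)\|v\|_{C^{-1}}.
$$
The theorem follows from $\zeta^2C^{-1}\preceq\mathcal I^{-1}$. ∎

### B.2 Proof of Theorem 5

Along one client's trajectory, let $H_k=\nabla^2_{ee}\phi$ and $D_k=\nabla^2_{e\xi}\phi$, evaluated at step $k$. Joint convexity and $\nabla^2_{\xi\xi}\phi\preceq I$ give $D_kD_k^\top\preceq H_k$, by a Schur complement.

In the notation of Lemma 2, the client's final iterate has Jacobian $I-W$ with respect to its starting point. Its Jacobians with respect to $u$ and $\xi_k$ are $W$ and $-\eta P_kD_k$.

**Lemma 5 (Contraction).** For every fixed starting point, $\mathbb E[W+W^\top]\succeq\frac\alpha4C$.

*Proof.* Condition on $(c,u)$, and write $A=A_c$ and $Q=I-\eta A$. Fix $v$, and let $v_0=v$ and $v_k=(I-\eta H_k)v_{k-1}$. Let $B_k$ be the mean of $H_k$ given the earlier samples, so that $\alpha A\preceq B_k\preceq A$. Put $\mathcal E=\eta\sum_k\mathbb E\|v_{k-1}\|^2_{B_k}$. Then
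$$
\mathbb E\,v^\top(W+W^\top)v=2\,\mathbb E\langle v,v-v_K\rangle\ge\|v\|^2-\mathbb E\|v_K\|^2\ge\mathcal E.
$$
Let $z_k=(Q^k-Q^K)v$, so that $z_0=C_cv$ and $z_K=0$. Telescoping $\mathbb E\langle v_k,z_k\rangle$ gives
$$
\|v\|_{C_c}^2=\eta\sum_{k=1}^K\mathbb E\big[\langle v_{k-1},AQ^{k-1}v\rangle+\langle B_kv_{k-1},z_k\rangle\big].
$$
Both $\eta\sum_k\|Q^{k-1}v\|_A^2$ and $\eta\sum_k\|z_k\|_A^2$ are at most $\eta\sum_kv^\top AQ^{k-1}v=\|v\|^2_{C_c}$. By Cauchy–Schwarz,
$$
\|v\|_{C_c}^2\le(\alpha^{-1/2}+1)\sqrt{\mathcal E}\,\|v\|_{C_c}.
$$
Hence $\mathcal E\ge\frac\alpha4\|v\|^2_{C_c}$. Average over $(c,u)$. ∎

**Step 1: One round.** Let $\bar W_r$ be the average of the matrices $W$ in round $r$. The Jacobian of $x_r$ with respect to $x_{r-1}$ is $J_r=I-\frac12\bar W_r$. Since $\|I-\bar W_r\|\le1$, both $I-J_rJ_r^\top$ and $I-J_r^\top J_r$ dominate $\frac14(\bar W_r+\bar W_r^\top)$.

Let $V_r$ be the sum, over the offsets and noises of round $r$, of the matrices $\zeta^2(\partial_ux_r)(\partial_ux_r)^\top$ and $\sigma^2(\partial_\xi x_r)(\partial_\xi x_r)^\top$. Lemma 2 gives, on every sample path,
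$$
V_r\preceq\frac{\zeta^2}{4M}(\bar W_r+\bar W_r^\top)\preceq\frac{\zeta^2}M(I-J_rJ_r^\top). \tag{5}
$$
Lemma 5 gives
$$
\mathbb E[J_r^\top J_r\mid\text{earlier rounds}]\preceq I-\Gamma,\qquad\Gamma:=\frac\alpha{16}C. \tag{6}
$$

**Step 2: Variance is bounded by response.** Let $x_r'$ be the run started at $x^\star$ with the same randomness. In Steps 2 and 3, all Jacobians are taken along this run.

Fix $v$. Put $v_r=v$ for $r>R_0$ and $v_r=0$ otherwise, and let $Z=\sum_{r=1}^R\langle v_r,x_r'-x^\star\rangle$. Given all types and covariates, $Z$ is an odd function of the offsets and noises. Its conditional mean is therefore zero.

Define $p_R=v_R$ and $p_{r-1}=v_{r-1}+J_r^\top p_r$. Then $p_r$ is the total derivative of $Z$ with respect to $x'_r$. The Poincaré inequality tensorizes over independent variables, with each partial gradient weighted by its own constant [25]. Together with (5), this gives
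$$
\mathbb EZ^2\le\sum_{r=1}^R\mathbb E\,p_r^\top V_rp_r\le\frac{\zeta^2}M\sum_{r=1}^R\mathbb E\big[\|p_r\|^2-\|p_{r-1}-v_{r-1}\|^2\big]\le\frac{2\zeta^2}M\,U,
$$
where $U=\sum_{r=1}^R\mathbb E\langle v_r,p_r\rangle$. The last step shifts the index, using $p_R=v_R$, and then uses $\|p\|^2-\|p-v\|^2\le2\langle v,p\rangle$.

**Step 3: Reversing time.** We cannot apply (6) to $p_r$, because $p_r$ depends on the whole trajectory. Instead, let $q_0=0$ and $q_s=J_sq_{s-1}+v_s$. Then
$$
\sum_r\langle v_r,p_r\rangle=\sum_{r\le s}\langle v_s,J_s\cdots J_{r+1}v_r\rangle=\sum_s\langle v_s,q_s\rangle.
$$
The vector $q_{s-1}$ depends only on the rounds before $s$, so (6) gives
$$
\mathbb E\|q_s\|^2-2\,\mathbb E\langle v_s,q_s\rangle\le\mathbb E\|J_sq_{s-1}\|^2\le\mathbb E\|q_{s-1}\|^2-\mathbb E\|q_{s-1}\|_\Gamma^2.
$$
Summing over $s$ and using $\Gamma\preceq I$, we obtain $\sum_{s=1}^R\mathbb E\|q_s\|^2_\Gamma\le2U$. By Cauchy–Schwarz, $U^2\le T\|v\|^2_{\Gamma^{-1}}\cdot2U$. So $U\le2T\|v\|_{\Gamma^{-1}}^2$, and (2) gives
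$$
\mathbb E(Z/T)^2\le\frac{64}{\alpha MT}\|v\|^2_{\mathcal I^{-1}}.
$$

**Step 4: The initial point.** Inequality (6) holds along a run from any starting point. Integrating the Jacobian $J_r\cdots J_1$ over starting points on the segment from $x^\star$ to $0$ gives, for $r\ge R_0$,
$$
\mathbb E\|x_r-x_r'\|^2\le\Big(1-\frac{\alpha\lambda}{16}\Big)^rB^2\le\frac{\zeta^2}{MR}.
$$
Since $\zeta^2I\preceq\mathcal I^{-1}$, Minkowski's inequality yields
$$
\mathbb E\langle v,\hat x-x^\star\rangle^2\le\frac{(8+1)^2}{\alpha MT}\|v\|^2_{\mathcal I^{-1}}.\qquad∎
$$
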